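\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ex}{{\rm e}}
\newcommand{\vep}{\varepsilon}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\begin{document}
\title[Exact confidence sets for distance correlation]
{Exact confidence sets for distance covariance and distance correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the distance covariance of two stochastic processes, defined with a bounded kernel, we construct
randomized confidence intervals whose coverage probability equals the nominal level for every
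sample size and every distribution. Their expected length is $O(1/n)$ under independence, and they are
asymptotically equivalent to the Wald interval whenever the asymptotic variance is positive. The construction applies to the mean
of any $U$-statistic with a bounded kernel. For the distance correlation of non-degenerate processes we obtain
randomized confidence sets, not necessarily intervals, with exact coverage, the same rates in probability and the same efficiency.
The main tool is a bootstrap with complex weights.
\end{abstract}
\keywords{Distance correlation, stochastic process, confidence set, $U$-statistic, similar test}
\subjclass{Primary 62G15; Secondary 62G20 62H20 62M99}
\maketitle

\section{Confidence bands for the distance correlation of processes}\label{sec:1}
Let $X,Y$ be processes on $[0,1]$ with continuous or c\`adl\`ag paths and joint law $P$, and let $(X_i,Y_i)$ be iid copies
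of $(X,Y)$. Matsui, Mikosch and Samorodnitsky \cite{mms} measure the dependence between $X$ and $Y$ by comparing joint and
marginal characteristic functions at the points of a unit rate Poisson process, with a positive symmetric density $g$ as weight.
If $\wh g$ is the characteristic function of $g$ and
\[
\kappa(x,y)=\exp\Big(\int_0^1\wh g(x(t))\,\wh g(y(t))\,dt-1\Big)\,,
\]
then their {\em distance covariance} is
\begin{equation}\label{eq:T}
\begin{split}
T(X,Y)=\E\big[\kappa(X_1-X_2,Y_1-Y_2)&+\kappa(X_1-X_2,Y_3-Y_4)\\
&-2\,\kappa(X_1-X_2,Y_1-Y_3)\big]\ge0\,.
\end{split}
\end{equation}
The {\em distance correlation} $R=T(X,Y)/\sqrt{T(X,X)T(Y,Y)}$ lies in $[0,1]$; see \cite[Lemmas 2.1 and 2.2]{mms}.
Its sample version $R_n$ arises when $P$ is replaced by the empirical distribution $P_n$.
The paper \cite{mms} closes with the problem of finding reliable confidence bands for $R_n$.

The difficulty is a change of regime. Under independence $nR_n$ has a weighted chi-square limit, while under typical dependence
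$\sqrt n(R_n-R)$ is asymptotically normal. When $R$ is of order $1/n$, the limit involves infinitely many non-centrality
parameters which cannot be estimated consistently. We show that one can nevertheless have {\em no coverage error at all},
for any $n$ and any $P$, while keeping the rate $1/n$ in the first regime and full efficiency in the second.

The only feature of \eqref{eq:T} which we need for the covariance is that it is a polynomial in $P$. Let $Z_1,\ldots,Z_n$ be iid with
law $P$ on an arbitrary measurable space. We call $\theta$ a {\em polynomial functional of type $(k,M)$} if
$\theta(P)=\int h\,dP^{\otimes k}$ for a symmetric measurable real kernel $h$ with $|h|\le M$. Its influence function and asymptotic variance are
\[
\psi_{\theta,P}(z)=k\Big(\int h(z,\cdot)\,dP^{\otimes(k-1)}-\theta(P)\Big)\,,\qquad
\sigma_\theta^2(P)=\int\psi_{\theta,P}^2\,dP\,.
\]
After symmetrization, \eqref{eq:T} is of type $(4,2)$, and $\sigma_T(P)=0$ under independence.
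We write $z_\beta$ for the standard normal $\beta$-quantile and $U$ for a uniform random variable on $(0,1)$ which is independent of the sample.

\begin{theorem}\label{thm:1}
Let $\theta$ be a polynomial functional of type $(k,M)$ and $\alpha\in(0,1)$. For every $n\ge1$ there are functions
$\underline\theta_n\le\widetilde\theta_n\le\overline\theta_n$ of $(Z_1,\ldots,Z_n,U)$ with the following properties for every $P$.
\begin{enumerate}
\item The interval is exact and $\widetilde\theta_n$ is median-unbiased:
\begin{align*}
\P(\underline\theta_n>\theta(P))&=\P(\overline\theta_n<\theta(P))=\alpha/2\,,\\
\P(\widetilde\theta_n>\theta(P))&=\P(\widetilde\theta_n<\theta(P))=1/2\,.
\end{align*}
\item With a constant $C$ depending only on $k,M,\alpha$,
\[
\E[\overline\theta_n-\underline\theta_n]\le C\Big(\frac{\sigma_\theta(P)}{\sqrt n}+\frac1n\Big)\,.
\]
\item If $\sigma_\theta(P)>0$ then, as $n\to\infty$,
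\[
\frac{\sqrt n}{\sigma_\theta(P)}\big(\underline\theta_n-\theta(P_n),\ \widetilde\theta_n-\theta(P_n),\ \overline\theta_n-\theta(P_n)\big)
\stackrel{\P}{\to}(-z_{1-\alpha/2},0,z_{1-\alpha/2})\,.
\]
\end{enumerate}
\end{theorem}

The distance correlation is not a polynomial. It has the form $T/\sqrt W$ with polynomial functionals $T=T(X,Y)$ and
$W=T(X,X)T(Y,Y)$. We write $T_n=T(P_n)$, $W_n=W(P_n)$, and $\tau^2(P)$ for the variance of the influence function
$W^{-1/2}\psi_{T,P}-\frac12TW^{-3/2}\psi_{W,P}$ of the ratio.

\begin{theorem}\label{thm:2}
Let $T,W$ be non-negative polynomial functionals of type $(k,M)$ with $T^2\le W$. Put $R=T/\sqrt W$, $R_n=R(P_n)$, and let $\alpha\in(0,1)$.
For every $n\ge1$ there is a set $\mathcal C_n\subset[0,1]$, depending on $(Z_1,\ldots,Z_n,U)$, with the following properties for every $P$ with $W(P)>0$.
\begin{enumerate}
\item $\P(R(P)\in\mathcal C_n)=1-\alpha$.
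\item If $W_n>0$ then, with $C$ depending only on $k,M,\alpha$,
\[
\sup_{r\in\mathcal C_n}|r-R_n|\le\frac{C}{U^{2/3}\,W_n^{2}}\Big(\sqrt{\frac{R_n}n}+\frac1n\Big)\,.
\]
In particular, $\mathcal C_n$ has diameter $O_\P(1/n)$ if $T(P)=0$.
\item If $\tau(P)>0$ and $\vep\in(0,1)$ then, with probability tending to one, $\mathcal C_n$ contains the interval
$R_n\pm(1-\vep)z_{1-\alpha/2}\tau(P)/\sqrt n$ and is contained in the interval $R_n\pm(1+\vep)z_{1-\alpha/2}\tau(P)/\sqrt n$.
\end{enumerate}
\end{theorem}

\begin{remark}
Some comments on the scope of these results are in order.\\
1. For \eqref{eq:T} no moment or smoothness conditions are needed. The theorems also cover the distance covariance and correlation of
\cite{srb} and their $L^2$-versions in \cite{dmmst} for data in a known bounded set. Theorem~\ref{thm:1} covers
Kendall's tau and the mean of a bounded random variable. We have not found it in the literature even in the latter case.\\
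2. Randomization is unavoidable in Theorem~\ref{thm:1}: if $P$ is a point mass, a non-randomized interval has coverage $0$ or $1$.
By part (3) its effect is asymptotically negligible when $\sigma_\theta(P)>0$. Boundedness cannot simply be dropped, by the theorem of Bahadur and Savage \cite{bs}.\\
3. The limit in part (3) is the Wald interval around an efficient estimator; see \cite{dh} for the efficiency of the sample distance covariance.
The rate $1/n$ under independence cannot be improved; see Proposition~\ref{prop:lower}.\\
4. The set $\mathcal C_n$ need not be an interval and may be empty. Its convex hull satisfies (2) and (3) and has coverage at least $1-\alpha$.\\
5. The construction is given by formulae, but it involves large constants which we do not evaluate. We make no claim about sharp constants
when $\sigma_\theta(P)=0$, or about numerical performance.
\end{remark}

Earlier work on distance correlation for processes treats the two regimes separately and asymptotically. Dehling et al.~\cite{dmmst} prove bootstrap
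consistency under independence and a central limit theorem under dependence; see \cite{mmrt} for random fields and \cite{edelmann} for approximations of the
null distribution. In a closely related problem, Menzel \cite{menzel} shows that the sampling distribution cannot be estimated uniformly across the regimes,
and he gives a conservative bootstrap. Schennach and Wilhelm \cite{sw} perturb a possibly degenerate statistic so that it becomes uniformly
asymptotically normal, at the price of the fast rate. The iterated bootstrap \cite{hm} reduces the coverage error to higher powers of $1/n$ in smooth non-degenerate models.
For finite $n$, empirical Bernstein inequalities \cite{par} yield conservative intervals, and Romano and Wolf \cite{rw} construct conservative
intervals for a bounded mean which are asymptotically efficient. An exact interval is obtained by evaluating $h$ on disjoint blocks, rounding the
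values at random to $\pm M$ and using the randomized binomial interval of Stevens \cite{stevens}. For $|\theta(P)|<M$ its length is of order $n^{-1/2}$ however small $\sigma_\theta(P)$ is.

We proceed in the reverse direction. We first write down a polynomial in $P$ which is to be the probability that a confidence limit falls below $y$,
and which takes the desired value on $\{\theta(P)=y\}$. Then we estimate this polynomial without bias. The work consists in showing that, for {\em every}
sample, the estimate is increasing in $y$ and lies in $[0,1]$. The idea of obtaining similar tests from functions divisible by the equation of the hypothesis is
due to Wijsman \cite{wijsman} and Linnik \cite{linnik}, who used it in exponential families. Complex noise was used for unbiased estimation in the normal model by Stefanski
\cite{stefanski}, and the positivity of unbiased estimators of analytic functions is central to the Bernoulli factories of Nacu and Peres \cite{np}.

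In Section~\ref{sec:2} we represent $U$-statistics of order up to $n$ as averages over complex weights. Section~\ref{sec:3} contains the two positivity
estimates. Theorem~\ref{thm:1} is proved in Section~\ref{sec:4} and Theorem~\ref{thm:2} in Section~\ref{sec:5}.

\section{A bootstrap with complex weights}\label{sec:2}
From now on $c,C$ are positive constants which depend only on $\alpha$ and on the types of the functionals involved. The same holds for the constants and rates
implicit in $O(\cdot)$, $o(\cdot)$ and $\asymp$. In particular, {\em these bounds are uniform over all samples}.
Sums and products of polynomial functionals are polynomial, and so is $\sigma_\theta^2$. A functional of type $(k,M)$ is also of any larger type.
We use the formula $\int h\,dP^{\otimes k}$ also for complex measures of total mass one. For $v\in\C$, $\sqrt v$ is the principal root.

\subsection{Unbiasedness}
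Let $\zeta_1,\ldots,\zeta_n$ be iid with modulus $2$ and with an argument which has density $(1+\cos u)/(2\pi)$ on $[0,2\pi]$. Then
\begin{equation}\label{eq:zeta}
\E\zeta_1=1\,,\qquad\E\zeta_1^j=0\,,\quad j\ge2\,.
\end{equation}
A compound Poisson sum of such variables has no cumulants beyond the first, so that polynomials cannot tell it from a constant. To get the same effect
with a fixed number of terms, we normalize by the $(n+1)$st arrival time $\Gamma$ of an independent unit rate Poisson process. We have
$\E\Gamma^{-d}=(n-d)!/n!$ for $0\le d\le n$.

Put $w_i=\zeta_i/\Gamma$. A monomial of degree $d\le n$ in $w_1,\ldots,w_n$ has mean $(n-d)!/n!$ if no variable is repeated, and mean zero otherwise.
Hence the product of $1-\sum_jw_j$ with any monomial of degree less than $n$ has mean zero. The weights $w_i+(1-\sum_jw_j)/n$ therefore have the same mixed moments as the $w_i$
up to degree $n$. Attaching them to the observations, and writing $\xi_i=\zeta_i-1$, we obtain the complex measure of mass one
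\begin{equation}\label{eq:Pstar}
P^*=P_n+\frac1\Gamma\sum_{i=1}^n\xi_i\,(\delta_{Z_i}-P_n)\,.
\end{equation}
Let $\E^*$ be the expectation over $(\zeta_i)$ and $\Gamma$ for a fixed sample. Expanding $(P^*)^{\otimes k}$ gives the following result.
\begin{lemma}\label{lem:unbiased}
If $\theta$ is of type $(k,M)$ with $k\le n$, then $\E^*\theta(P^*)$ is the $U$-statistic with kernel $h$. In particular, it is real and has mean $\theta(P)$.
\end{lemma}

\subsection{Fluctuations}
\begin{lemma}\label{lem:nonneg}
If a polynomial functional $\theta$ is non-negative on all probability measures, then $\sigma_\theta^2(P)\le C\,\theta(P)$.
\end{lemma}
\begin{proof}
Write $\psi=\psi_{\theta,P}$. For $0<t\le1/(2kM)$ the measure $(1-t\psi)P$ is a probability measure. Since
$t\int|\psi|\,dP\le\min(1,t\sigma_\theta(P))$, multilinear expansion gives
\[
0\le\theta((1-t\psi)P)\le\theta(P)-t\,\sigma_\theta^2(P)+2^kM\,t^2\sigma_\theta^2(P)\,.
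\]
Now take $t$ to be a small constant.
\end{proof}

Put $\gamma=n/\Gamma$ and let $\E^\circ$ denote $\E^*$ conditioned on $\{\gamma\le2\}$. This conditioning does not affect the $\xi_i$.
We write $\|\cdot\|_p$ for the $L^p$-norm under $\E^\circ$.
\begin{lemma}\label{lem:fluct}
For a polynomial functional $\theta$ there is a random variable $\eta\ge0$ with $\E^\circ\ex^{c\eta^2}\le2$ such that, on $\{\gamma\le2\}$,
\begin{equation}\label{eq:expansion}
n\big(\theta(P^*)-\theta(P_n)\big)=\gamma S+\rho\,,\qquad 2|S|\le\sqrt n\,\sigma_\theta(P_n)\,\eta\,,\qquad|\rho|\le\eta^2\,,
\end{equation}
where $S=\sum_{i=1}^n\xi_i\psi_{\theta,P_n}(Z_i)$. If $\theta$ is non-negative, then also
\begin{equation}\label{eq:root}
\big|\sqrt{n\theta(P^*)}-\sqrt{n\theta(P_n)}\big|\le\eta\,.
\end{equation}
\end{lemma}
We may multiply $\eta$ by a constant, or add up the variables $\eta$ of several functionals, at the cost of decreasing $c$.
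\begin{proof}
Inserting \eqref{eq:Pstar} into $\theta$ gives the identity in \eqref{eq:expansion} with $\rho=n\sum_{j=2}^k\gamma^jD_j$, where
\[
D_j=n^{-j}\sum_{i_1,\ldots,i_j}g_j(i_1,\ldots,i_j)\,\xi_{i_1}\cdots\xi_{i_j}\,,\qquad|g_j|\le\binom kj2^jM\,,
\]
and $g_j$ depends on the sample only. The $\xi_i$ are independent, centered and bounded by $3$. In the expansion of $\E^*|D_j|^{2p}$, $p=1,2,\ldots$,
only those tuples of $2l=2pj$ indices contribute in which no index occurs exactly once. Their number is at most
$\binom nl l^{2l}\le(\ex nl)^l$ if $l\le n$, and at most $n^{2l}\le(nl)^l$ otherwise. Hence $\|D_j\|_{2p}\le C(p/n)^{j/2}$. As $|D_j|\le C$ and $j\ge2$, we get
$\|\rho\|_{2p}\le Cp$, that is, $\E^\circ\ex^{c|\rho|}\le2$. By Hoeffding's inequality the real and imaginary parts of $S$ are sub-Gaussian with variance proxy
$Cn\sigma_\theta^2(P_n)$. This proves \eqref{eq:expansion}.

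Now let $\theta\ge0$, $a=\sqrt{n\theta(P_n)}$ and $\omega=\sqrt{n\theta(P^*)}$. Lemma~\ref{lem:nonneg} gives $|\omega^2-a^2|\le Ca\eta+\eta^2$.
Since $\re\omega\ge0$, we have $|\omega+a|\ge\max(a,|\omega-a|)$. Using the first of these lower bounds if $\eta\le a$ and the second otherwise, we find $|\omega-a|\le C\eta$.
It remains to enlarge $\eta$.
\end{proof}

\subsection{Entire functions}
Lemma~\ref{lem:unbiased} applies to polynomials of degree proportional to $n$. This is enough to handle entire functions of small exponential growth.
For an entire function $G$ on $\C^2$, let $G_m$ be its Taylor polynomial of total degree $m$ at the origin.
\begin{lemma}\label{lem:trunc}
Let $Q,\theta_1,\theta_2$ be of type $(k,M)$, and put $\Theta=(\theta_1,\theta_2)$, $M_0=13^kM$, $m=\lfloor n/(8k)\rfloor$. There are $\vep_0>0$ and $n_0$, depending
only on $k,M$, such that the following holds for $n\ge n_0$. If $G$ is entire, real on $\R^2$, and $|G|\le\ex^{\vep_0n}$ on the polydisc of radius $2M_0$, then
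\[
\wh G=\E^*\big[Q(P^*)\,G_m(\Theta(P^*))\big]
\]
is a real statistic, has mean zero whenever $Q(P)=0$, and satisfies
\[
\big|\wh G-\E^\circ\big[Q(P^*)\,G(\Theta(P^*))\big]\big|\le\ex^{-\vep_0n}\,.
\]
\end{lemma}
\begin{proof}
For large $n$ we have $k(m+1)\le d:=\lfloor n/4\rfloor$. By Lemma~\ref{lem:unbiased}, $\wh G$ is real and has mean $Q(P)G_m(\Theta(P))$.

The total variation of $P^*$ is at most $1+6\gamma$. Hence $Q(P^*)$ and $\theta_i(P^*)$ are bounded in modulus by $M_0\max(1,\gamma/2)^k$.
By Cauchy's estimate, the homogeneous part of degree $j$ of $G$ is bounded at $u$ by $\ex^{\vep_0n}(\max_i|u_i|/(2M_0))^j$. Thus, at $\Theta(P^*)$,
\[
|G_m|\le2\ex^{\vep_0n}\max(1,\gamma/2)^{km}\,,\qquad\mbox{and}\qquad|G-G_m|\le\ex^{\vep_0n}2^{-m}\quad\mbox{if }\gamma\le2\,.
\]
For $0\le j\le d$ we have
\[
\E^*[(\gamma/2)^j;\gamma>2]\le\E^*(\gamma/2)^d=2^{-d}\,n^d\,(n-d)!/n!\le(2/3)^d\,.
\]
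The error is therefore at most $C\ex^{\vep_0n}(2^{-m}+(2/3)^d)$, which proves the claim for small $\vep_0$.
\end{proof}

\section{Positivity}\label{sec:3}
\subsection{A smoothing density}
\begin{lemma}\label{lem:ell}
There is an entire function $\ell$ whose restriction to $\R$ is a probability density satisfying
\[
\ell(x)\asymp(1+|x|)^{-4}\,,\qquad\ell(x)\le\ell(0)\,,\qquad|\ell^{(j)}(x)|\le\ell(x)\,,\quad j\ge1\,.
\]
\end{lemma}
\begin{proof}
Let $p_1$ be the density proportional to the square of the Fourier transform of a non-zero, even, non-negative $C^\infty$-function supported in $[-1/2,1/2]$.
Let $p_2$ be the density proportional to $(1+x^2)^{-2}$. Then $p=p_1*p_2$ has a non-negative Fourier transform with compact support. So it is entire and attains its maximum over $\R$ at $0$.
Six integrations by parts in the inversion formula give $|p_1^{(j)}(y)|\le C(1+j)^6(1+|y|)^{-6}$. Since $p_2(x-y)/p_2(x)$ lies between
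$c(1+|y|)^{-4}$ and $C(1+|y|)^4$, we get $p\asymp p_2$ and $|p^{(j)}|\le A^jp$ for some constant $A$. Take $\ell(x)=p(x/A)/A$.
\end{proof}
Let $L$ have density $\ell$ and distribution function $\Lambda$, and let $N$ be standard normal with density $\phi$. They are independent of each other and of everything else.
Taylor's formula gives
\begin{equation}\label{eq:shift}
|\ell(x+w)-\ell(x)|\le(\ex^{|w|}-1)\,\ell(x)\,,\qquad x\in\R\,,\ w\in\C\,,
\end{equation}
and by integration the same holds for $\Lambda$ and $1-\Lambda$.

For $w\in\C^d$, $d\in\{1,2\}$, write $|w|=\sum_i|w_i|$. We call an entire function $f$ on $\C^d$ {\em tame} if $0<f\le C$ on $\R^d$ and, for $x\in\R^d$, $w\in\C^d$, $\lambda>0$,
\[
|f(x+w)-f(x)|\le(\ex^{3|w|}-1)\,f(x)\,,\qquad f(\lambda x)\le C\max(\lambda,1/\lambda)^4f(x)\,.
\]
\begin{example}\label{ex:tame}
The functions $\ell(\cdot+a)$ and $\Lambda(\cdot+a)$ are tame, uniformly for $a$ in a bounded set. With $u=\ell/\ell(0)$, so is
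\begin{equation}\label{eq:f2}
f(x_1,x_2)=u(x_1)+u(x_2)-u(x_1)u(x_2)=1-(1-u(x_1))(1-u(x_2))\,.
\end{equation}
Indeed, on $\R^2$ we have $\max_iu(x_i)\le f\le\min(1,2\max_iu(x_i))$, and \eqref{eq:shift} applies to each of the three terms.
\end{example}

\subsection{Smoothing at the scale of the standard error}
The smoothing scale has to adapt to the unknown variance $v$, and it has to do so through an entire function of $v$. We achieve this by averaging over a normally
distributed scale parameter. For $K\ge1$ let $\phi_K(s)=\phi(s/K)/K$ and $b(s)=K(K+|s|)$. For a tame $f$ and $j=0,1$ put
\[
f_{K,j}(q,v)=\int_\R\phi_K(s-\sqrt v)\,b(s)^{-j}f\big(q/b(s)\big)\,ds\,,\qquad q\in\C^d\,,\ v\in\C\,.
\]
As $b$ is even, the integral is an even entire function of $\sqrt v$. Hence it is entire in $(q,v)$. We will use the elementary facts
\begin{equation}\label{eq:gauss}
\int_\R\phi_K(s-\sqrt v)\,ds=1\,,\qquad\int_\R|\phi_K(s-\sqrt v)|\,ds\le\ex^{|v|/(2K^2)}\,,
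\end{equation}
and, for real $t$ and complex $\delta$,
\begin{equation}\label{eq:tilt}
\phi_K(Kt-\delta)=\phi_K(Kt)\exp\big(t\delta/K-\delta^2/(2K^2)\big)\,.
\end{equation}
\begin{lemma}\label{lem:coarse}
Let $f$ be tame, $x\in\R^d$ and $\hat s\ge0$. Assume that the random elements $q^*\in\C^d$, $v^*,\Omega\in\C$ and $\eta\ge0$ satisfy $\E^\circ\ex^{c\eta^2}\le2$ and
\[
|q^*-x|\le\hat s\,\eta+\eta^2\,,\qquad|\sqrt{v^*}-\hat s|\le\eta\,,\qquad|\Omega-1|\le\ex^{(\eta+\eta^2)/K}-1\,.
\]
If $K$ exceeds a suitable constant then, for $j=0,1$ and with constants not depending on $K$,
\begin{align*}
\re\E^\circ\big[\Omega\,f_{K,j}(q^*,v^*)\big]&\asymp b(\hat s)^{-j}f\big(x/b(\hat s)\big)\,,\\
\|f_{K,j}(q^*,v^*)\|_2&\le(1+C/K)\sup_{\R^d}f\,.
\end{align*}
\end{lemma}
\begin{proof}
Put $\delta=\sqrt{v^*}-\hat s$ and $s=\hat s+KN$. By \eqref{eq:tilt}, $\Omega f_{K,j}(q^*,v^*)$ is the expectation over $N$ of
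\begin{equation}\label{eq:integrand}
\Omega\,\exp\big(N\delta/K-\delta^2/(2K^2)\big)\,b(s)^{-j}f\big(q^*/b(s)\big)\,.
\end{equation}
The ratio $b(s)/b(\hat s)$ lies between $(1+|N|)^{-1}$ and $1+|N|$, and $b(s)\ge K^2$. Hence
\[
|q^*-x|/b(s)\le(1+|N|)\,\eta/K+\eta^2/K^2\,.
\]
By the first inequality in the definition of tameness, \eqref{eq:integrand} equals $b(s)^{-j}f(x/b(s))\,(1+\mathcal E)$, where
\[
|\mathcal E|\le\exp\big(C(1+N^2+\eta^2)/K\big)-1\,.
\]
For large $K$ the right-hand side has $L^2$-norm at most $C/K$, jointly over $N$ and $\eta$. With $\Omega=1$ this gives the second claim.

By the second inequality in that definition, the ratio of $b(s)^{-j}f(x/b(s))$ to $b(\hat s)^{-j}f(x/b(\hat s))$ lies between $c(1+|N|)^{-5}$ and $C(1+|N|)^5$.
The mean of this ratio is therefore between two positive constants, while the mean of its product with $|\mathcal E|$ is at most $C/K$. This gives the first claim.
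\end{proof}

\subsection{Smoothing at a smaller scale}
For efficiency the added noise must be small compared with the standard error. Here we use that $\E\xi_1^2=-1$: the complex weights act as normal noise
with {\em negative} variance, and so they cancel a normal component of the smoothing density.

Fix a polynomial functional $\theta$ and write
\begin{equation}\label{eq:notation}
\hat s=\sqrt n\,\sigma_\theta(P_n)\,,\quad\Delta=n\big(\theta(P^*)-\theta(P_n)\big)\,,\quad v^*=n\,\sigma_\theta^2(P^*)\,,\quad\delta=\sqrt{v^*}-\hat s\,.
\end{equation}
Then $\hat s\le C\sqrt n$. Lemma~\ref{lem:fluct}, applied to $\theta$ and to $\sigma_\theta^2$, gives $|\Delta|\le\hat s\eta+\eta^2$ and $|\delta|\le\eta$. Put
\[
b_n=\frac{\sqrt n}{(\log n)^{1/4}}\,,\qquad K_n=n^{1/4}\,,\qquad\Omega_t=\exp\Big(\frac{t\delta}{K_n}-\frac{\delta^2}{2K_n^2}\Big)\,.
\]
Let $\lambda_s$ and $\Lambda_s$ be the density and the distribution function of $sN+b_nL$. They are entire and satisfy \eqref{eq:shift} with $|w|/b_n$ in the exponent.
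\begin{lemma}\label{lem:fine}
Uniformly for $x\in\R$ and $|t|\le\log n$, with $s=\hat s+K_nt$,
\[
\E^\circ\big[\Omega_t\,\lambda_s(x-\Delta)\big]=(1+o(1))\,b_n^{-1}\ell(x/b_n)\,.
\]
\end{lemma}
\begin{proof}
Let $\E^\circ$ include the expectation over $N$, and consider the entire function
\[
\chi(w)=\E^\circ\big[\Omega_t\,\ex^{w(\Delta+sN)/b_n}\big]=\ex^{w^2s^2/(2b_n^2)}\,\E^\circ\big[\ex^{wS/b_n}\,\ex^{\mathcal E}\big]\,,
\]
where, by \eqref{eq:expansion},
\[
\mathcal E=\frac{t\delta}{K_n}-\frac{\delta^2}{2K_n^2}+\frac{w\,((\gamma-1)S+\rho)}{b_n}\,.
\]
We claim that $\chi(w)=1+o(1)$ for $|w|\le2$. We have $|S|/b_n\le C(\log n)^{1/4}\eta$ and $|\gamma-1|\le1$. Therefore each of
$|\ex^{w^2s^2/(2b_n^2)}|$, $\|\ex^{wS/b_n}\|_2$ and $\|\ex^{|\mathcal E|}\|_4$ is at most $\exp(C\sqrt{\log n})=n^{o(1)}$.
Since $|\gamma-1|\le2|\Gamma-n|/n$, we also have $\|\gamma-1\|_8=O(n^{-1/2})$, and hence $\|\mathcal E\|_4\le n^{-1/4+o(1)}$.
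By H\"older's inequality, deleting the factor $\ex^{\mathcal E}$ changes $\chi(w)$ by at most $n^{-1/4+o(1)}$.

By \eqref{eq:zeta}, $\E\ex^{a\xi_1}=(1+a)\ex^{-a}=\exp(-a^2/2+O(|a|^3))$ for small $a\in\C$. Consequently,
\[
\E^\circ\ex^{wS/b_n}=\exp\big(-w^2\hat s^2/(2b_n^2)+O(n/b_n^3)\big)\,.
\]
As $|s^2-\hat s^2|/b_n^2\le n^{-1/4+o(1)}$, the claim follows.

By Cauchy's estimates, the Taylor coefficients of $\chi$ at $0$ satisfy $\chi_0=1+o(1)$ and $\sum_{j\ge1}|\chi_j|=o(1)$. Expanding $\ell$ around $x/b_n$ yields
\[
b_n\,\E^\circ\big[\Omega_t\,\lambda_s(x-\Delta)\big]=\E^\circ\Big[\Omega_t\,\ell\Big(\frac{x-\Delta-sN}{b_n}\Big)\Big]=\sum_{j\ge0}(-1)^j\chi_j\,\ell^{(j)}(x/b_n)\,.
\]
The bound $|\ell^{(j)}|\le\ell$ justifies the interchange of sum and expectation and completes the proof.
\end{proof}

\section{Intervals for distance covariance and other polynomial functionals}\label{sec:4}
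We keep the notation \eqref{eq:notation}. Let $J=[-M-1,M+1]$ and $\beta\in\{\alpha/2,1/2,1-\alpha/2\}$. For $y\in J$ write $x=n(y-\theta(P_n))$.
The next result provides the conditional distribution functions of the confidence limits.
\begin{proposition}\label{prop:main}
For every $n$ there are statistics $\wh F_\beta(y)\in[0,1]$, $y\in J$, which are continuous in $y$, non-decreasing in $y$ and in $\beta$, and have the following properties.
\begin{enumerate}
\item[(a)] $\E\,\wh F_\beta(\theta(P))=\beta$ for every $P$.
\item[(b)] $|\wh F_\beta(y)-{\bf 1}(x\ge0)|\le C\,\big(1+|x|/(1+\hat s)\big)^{-3}$.
\item[(c)] For each fixed $\vep>0$, we have $\wh F_\beta(y)={\bf 1}(x+z_\beta\hat s\ge0)+o(1)$ uniformly over all samples and all $y\in J$ with $\hat s\ge\vep\sqrt n$ and $|x+z_\beta\hat s|\ge\vep\sqrt n$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first fix a large constant $K$ and then assume that $n$ exceeds a large constant. For the remaining $n$, the choice $\wh F_\beta\equiv\beta$ satisfies (a) and (b).

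\smallskip\noindent{\em Step 1: the definition.}
Let $a(\beta)$ and $a_s(\beta)$ be the $\beta$-quantiles of $\Lambda$ and $\Lambda_s$. For $q,v\in\C$ put
\[
F_{\beta,s}(q,v)=\begin{cases}
\Lambda_s\big(q+a_s(\beta)\big)\,,&|s|>b_n\,,\\[1mm]
\displaystyle\int_\R\phi_K(s'-\sqrt v)\,\Lambda\big(q/b(s')+a(\beta)\big)\,ds'\,,&|s|\le b_n\,,
\end{cases}
\]
and
\[
F_\beta(q,v)=\int_\R\phi_{K_n}(s-\sqrt v)\,F_{\beta,s}(q,v)\,ds\,.
\]
Since $F_{\beta,s}$ is even in $s$, the function $F_\beta$ is entire, and it is real on $\R^2$. By \eqref{eq:shift} and \eqref{eq:gauss},
\[
F_\beta(0,v)=\beta\,,\qquad|F_\beta(q,v)|\le\exp\big((|q|+|v|)/K^2\big)\,.
\]
Hence
\[
G^y(u_1,u_2)=\frac{F_\beta(n(y-u_1),nu_2)-\beta}{y-u_1}
\]
is entire in $(y,u_1,u_2)$. By the maximum principle and Cauchy's estimates, $G^y$ and $\partial_yG^y$ are bounded by $C\exp(Cn/K^2)$ for $y\in J$ and $(u_1,u_2)$ in any fixed polydisc,
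where $C$ does not depend on $K$. For large $K$ we may therefore apply Lemma~\ref{lem:trunc} with $Q=y-\theta$ and $\Theta=(\theta,\sigma_\theta^2)$, regarded as functionals of one common type. We define
\[
\wh F_\beta(y)=\beta+\E^*\big[(y-\theta(P^*))\,G^y_m(\Theta(P^*))\big]\,.
\]
Then (a) holds. Taking the Taylor polynomial commutes with $\partial_y$, so we may apply the lemma also to the pairs $(1,G^y)$ and $(y-\theta,\partial_yG^y)$ in place of $(Q,G)$. We conclude that
$\wh F_\beta(y)$ and $n^{-1}\wh F_\beta'(y)$ differ by $O(\ex^{-\vep_0n})$ from $H_\beta(x)$ and $H'_\beta(x)$, where
\[
H_\beta(x)=\re\E^\circ F_\beta(x-\Delta,v^*)\,,\qquad x\in\R\,.
\]

\smallskip\noindent{\em Step 2: a mixture representation.}
Substitute $s=\hat s+K_nt$. By \eqref{eq:tilt},
\[
H_\beta(x)=\int_\R\phi(t)\,H_{\beta,t}(x)\,dt\,,\qquad H_{\beta,t}(x)=\re\E^\circ\big[\Omega_t\,F_{\beta,s}(x-\Delta,v^*)\big]\,.
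\]
Under $\E^\circ$ the variables $\Delta$ and $v^*$ are bounded for fixed $n$. Dominated convergence therefore gives $H_{\beta,t}(-\infty)=0$ and $H_{\beta,t}(\infty)=\re\E^\circ\Omega_t$.
Moreover, $\int\phi(t)\Omega_t\,dt=1$.

The $L^2$-norms of $F_{\beta,s}(x-\Delta,v^*)$ and of its $x$-derivative are at most $n^{o(1)}$ for all $s$ and $x$. For $|s|>b_n$ this follows from the bound $C\ex^{|\Delta|/b_n}$,
and for $|s|\le b_n$ from Lemma~\ref{lem:coarse}. Also, $\|\Omega_t\|_2\le C\ex^{t^2/4}$. Thus the range $|t|>\log n$ contributes $O(n^{-6})$ to each of
$H_\beta$, $1-H_\beta$ and $H'_\beta$. With
\[
p_\beta(x)=\int_{|t|\le\log n}\phi(t)\,H'_{\beta,t}(x)\,dt
\]
we obtain, up to errors $O(n^{-6})$,
\begin{equation}\label{eq:three}
\wh F_\beta(y)\approx\int_{-\infty}^xp_\beta\,,\qquad1-\wh F_\beta(y)\approx\int_x^\infty p_\beta\,,\qquad n^{-1}\wh F_\beta'(y)\approx p_\beta(x)\,.
\end{equation}

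\smallskip\noindent{\em Step 3: positivity.}
Let $|t|\le\log n$. Then $\Omega_t$ satisfies the condition on $\Omega$ in Lemma~\ref{lem:coarse}. Lemmas~\ref{lem:fine} and \ref{lem:coarse} give, for all real $x$,
\begin{align}
H'_{\beta,t}(x)&=(1+o(1))\,b_n^{-1}\ell\big((x+a_s(\beta))/b_n\big)&&\mbox{if }|s|>b_n\,,\label{eq:case1}\\
H'_{\beta,t}(x)&\asymp b(\hat s)^{-1}\ell\big(x/b(\hat s)\big)&&\mbox{if }|s|\le b_n\,.\label{eq:case2}
\end{align}
Both scales lie in $[1,C\sqrt n]$, and $|a_s(\beta)|\le C\sqrt n$. Hence $p_\beta$ is positive on $\R$, and $p_\beta(x)\ge cn^{-4}$ for $|x|\le(2M+2)n$.
For $y\in J$ we have $|x|\le(2M+1)n$. So \eqref{eq:three} shows that $\wh F_\beta$ is increasing on $J$ with values in $(0,1)$.

Next let $\beta<\beta'$. If $|s|>b_n$, then
\[
H_{\beta',t}(x)-H_{\beta,t}(x)=\int_{a_s(\beta)}^{a_s(\beta')}\re\E^\circ\big[\Omega_t\,\lambda_s(x+a-\Delta)\big]\,da\,.
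\]
The interval of integration has length at least $cb_n$ because $\lambda_s\le\ell(0)/b_n$. If $|s|\le b_n$, the difference is the integral over $a\in[a(\beta),a(\beta')]$ of
$\re\E^\circ[\Omega_tf_{K,0}(x-\Delta,v^*)]$ with $f=\ell(\cdot+a)$. In both cases the same two lemmas bound the difference from below by $cn^{-4}$ for $y\in J$.
Thus $\wh F_\beta<\wh F_{\beta'}$.

\smallskip\noindent{\em Step 4: the bounds.}
If $|t|\le\log n$ and $|s|>b_n$, then $|s|\le2\hat s$, and so $b_n+|a_s(\beta)|\le C\hat s$. Therefore, in both \eqref{eq:case1} and \eqref{eq:case2}, $H'_{\beta,t}$ is at most
a constant times the density of $bL-a$ for some $a,b$ with $|a|+b\le C(1+\hat s)$. Since $\P(|L|>u)\le C(1+u)^{-3}$, \eqref{eq:three} gives (b). The error terms are absorbed
because the bound in (b) is at least $cn^{-3}$.

If $\hat s\ge\vep\sqrt n$, then for large $n$ only the case \eqref{eq:case1} occurs. As $b_n=o(\sqrt n)$, we then have $a_s(\beta)=z_\beta\hat s+o(\sqrt n)$ uniformly in $|t|\le\log n$.
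Integrating \eqref{eq:case1} gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Put $\theta_{n,\beta}=\inf\{y\in J:\wh F_\beta(y)\ge U\}$, with $\inf\emptyset=M+1$, and
\[
\underline\theta_n=\theta_{n,1-\alpha/2}\,,\qquad\widetilde\theta_n=\theta_{n,1/2}\,,\qquad\overline\theta_n=\theta_{n,\alpha/2}\,.
\]
Monotonicity in $\beta$ gives the required order. Given the sample, the distribution function of $\theta_{n,\beta}$ coincides with the continuous function $\wh F_\beta$ in the interior of $J$,
which contains $\theta(P)$. Hence (a) gives (1). By (b), the conditional mean of $|\theta_{n,\beta}-\theta(P_n)|$ is at most $C(1+\hat s)/n$. A $V$-statistic with a bounded kernel has bias $O(1/n)$,
so $\E\hat s^2\le n\sigma_\theta^2(P)+C$. This gives (2). Finally, (3) follows from (c) and $\sigma_\theta(P_n)\stackrel{\P}{\to}\sigma_\theta(P)$.
\end{proof}

\section{Confidence sets for distance correlation}\label{sec:5}
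\subsection{The construction}
The hypothesis $R(P)=r$ is the polynomial equation $Q_r(P)=0$, where $Q_r=T^2-r^2W$. Proposition~\ref{prop:main} resolves $Q_r$ to accuracy $1/n$ at best,
and under independence this locates $R$ only to accuracy $n^{-1/2}$. For small $r$ we therefore smooth the two factors $T\mp r\sqrt W$ separately. We do so symmetrically, so that the square root drops out.

\begin{proof}[Proof of Theorem~\ref{thm:2}]
For each $r\in[0,1]$ we construct a statistic $A_r\in[0,1]$ whose mean is $1-\alpha$ whenever $Q_r(P)=0$. Then
\[
\mathcal C_n=\{r\in[0,1]:U\le A_r\}
\]
satisfies (1). If $n$ is below a suitable constant we take $A_r=1-\alpha$, and (2) holds for large $C$ since $W_n\le M$. For larger $n$ we show that $r\in\mathcal C_n$ and $W_n>0$ imply
\begin{equation}\label{eq:contain}
|r-R_n|\le B\Big(\frac1n+\sqrt{\frac{R_n+r}n}\Big)\,,\qquad B=\frac C{U^{1/3}W_n}\ge1\,.
\end{equation}

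\smallskip\noindent{\em The case $r\ge n^{-1/3}$.}
Apply Proposition~\ref{prop:main} to $\theta=Q_r$, whose type does not depend on $r$, and put $A_r=\wh F_{1-\alpha/2}(0)-\wh F_{\alpha/2}(0)$. This statistic lies in $[0,1]$ and has the
required mean. By Lemma~\ref{lem:nonneg} and $T_n\le CR_n$,
\[
\sigma_{Q_r}(P_n)\le2T_n\,\sigma_T(P_n)+r^2\sigma_W(P_n)\le C(R_n+r)^{3/2}\,.
\]
Moreover, $1\le\sqrt n\,r^{3/2}$. If $U\le A_r$, property (b) therefore gives
\[
n\,W_n\,|R_n-r|\,(R_n+r)=n\,|Q_r(P_n)|\le C\,U^{-1/3}\sqrt n\,(R_n+r)^{3/2}\,,
\]
which implies \eqref{eq:contain}.

\smallskip\noindent{\em The case $r<n^{-1/3}$.}
Let $f$ be the function \eqref{eq:f2}. Regarding $T$ and $W$ as complex variables, put
\[
q=n\big(T-r\sqrt W,\ T+r\sqrt W\big)\,,\qquad v=n(T+r)\,,\qquad F(T,W)=(1-\alpha)\,f_{K,0}(q,v)\,.
\]
Write $1-u(w)=w\,\widetilde u(w)$. The function $\widetilde u$ is entire, and $|\widetilde u(w)|\le\ex^{|w|}$ by \eqref{eq:shift}. By \eqref{eq:f2} and \eqref{eq:gauss},
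$F=1-\alpha+(T^2-r^2W)\,G$, where
\[
G(T,W)=-(1-\alpha)\,n^2\int_\R\phi_K(s-\sqrt v)\,b(s)^{-2}\,\widetilde u\big(q_1/b(s)\big)\,\widetilde u\big(q_2/b(s)\big)\,ds\,.
\]
This expression is even in $\sqrt W$ and in $\sqrt v$. So $G$ is entire and real on $\R^2$, and $|G|\le n^2\exp((|q|+|v|)/K^2)$.
For a large constant $K$, Lemma~\ref{lem:trunc} applies with $Q=Q_r$ and $\Theta=(T,W)$. The statistic $A_r=1-\alpha+\wh G$ has the required mean and is within $\ex^{-\vep_0n}$ of
$(1-\alpha)\re\E^\circ f_{K,0}(q^*,v^*)$, where $q^*,v^*$ are the values of $q,v$ at $P^*$.

Let $x$ be the value of $q$ at $P_n$, and let $\hat s=\sqrt{n(T_n+r)}$. Apply Lemmas~\ref{lem:nonneg} and \ref{lem:fluct} to the non-negative functionals $T+r$ and $W$.
Since $r\sqrt n\le\hat s$, we get $|\sqrt{v^*}-\hat s|\le\eta$ and
\[
|q^*-x|\le2n\,|T(P^*)-T_n|+2r\sqrt n\,\big|\sqrt{nW(P^*)}-\sqrt{nW_n}\big|\le C(\hat s\eta+\eta^2)\,.
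\]
After enlarging $\eta$, Lemma~\ref{lem:coarse} applies with $\Omega=1$. Its second claim and $f\le1$ give $A_r\le1$ for large $K$ and $n$. Its first claim and $|x_1|\le|x_2|\le Cn$ give
\[
0<A_r\le C\big(1+|x_1|/(1+\hat s)\big)^{-4}\,.
\]
As $x_1=n\sqrt{W_n}\,(R_n-r)$, the inequality $U\le A_r$ again implies \eqref{eq:contain}.

\smallskip\noindent{\em Proof of {\rm(2)}.}
Put $D=|r-R_n|$. Then $R_n+r\le2R_n+D$ and $B\sqrt{D/n}\le D/2+B^2/(2n)$. Hence \eqref{eq:contain} gives $D\le CB^2(\sqrt{R_n/n}+1/n)$.
If $T(P)=0$, then $\E T_n=O(1/n)$ and $W_n\stackrel{\P}{\to}W(P)>0$, so that $R_n=O_\P(1/n)$.

\smallskip\noindent{\em Proof of {\rm(3)}.}
Let $R,W,\tau$ denote the values at $P$. Lemma~\ref{lem:nonneg}, applied to $T$ and to $W-T^2$, shows that $\tau=0$ if $R\in\{0,1\}$. So $0<R<1$.
By (2), with probability tending to one $\mathcal C_n$ is contained in $\{r:|r-R_n|\le n^{-1/4}\}$, and this set is contained in $[n^{-1/3},1]$. Uniformly over these $r$,
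\[
Q_r(P_n)=\big(2RW+o_\P(1)\big)(R_n-r)\,,\qquad\sigma_{Q_r}(P_n)=2RW\tau+o_\P(1)\,.
\]
By property (c), $A_r\stackrel{\P}{\to}1$ uniformly over the smaller interval in (3), and $A_r\stackrel{\P}{\to}0$ uniformly over those of these $r$ which lie outside the larger one.
Since $0<U<1$, the proof is complete.
\end{proof}

\subsection{The rate under independence}
A standard two-point argument shows that the rate $1/n$ is optimal for \eqref{eq:T}, even among conservative procedures.
\begin{proposition}\label{prop:lower}
Let $X,Y$ be independent non-degenerate processes with continuous paths and joint law $P$, and let $\alpha<1/2$. There is $c_1>0$, depending on $P$, $g$ and $\alpha$, with the following property.
For every $n$, any randomized confidence set for $T(X,Y)$ or for $R$ whose coverage is always at least $1-\alpha$ has, under $P$, diameter at least $c_1/n$ with probability at least $1/2-\alpha$.
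\end{proposition}
\begin{proof}
Choose centered non-zero random variables $f_1(X),f_2(Y)$ bounded by $1$, and put $P^\vep=(1+\vep f_1f_2)P$, $0<\vep\le1$. This law has the same marginals as $P$.
The distance covariance is a quadratic form in the difference between the joint law and the product of the marginals, and it vanishes only under independence \cite[Lemma 1.1]{mms}.
So $T(P^\vep)$ and $R(P^\vep)$ are fixed positive multiples of $\vep^2$. The chi-square divergence between the laws of the samples is at most $\ex^{n\vep^2}-1$.
If $n\vep^2$ is a small constant, their total variation distance is at most $1/2-\alpha$. Under $P$, the confidence set then contains both parameter values with probability at least $1-2\alpha-(1/2-\alpha)$.
\end{proof}
The best constant in the degenerate case remains unknown. It would also be of interest to find a version of the construction which is convenient for computation.

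\begin{thebibliography}{99}
\bibitem{bs} R.R. Bahadur and L.J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. {\em Ann. Math. Statist.} 27 (1956), 1115--1122.
\bibitem{dmmst} H. Dehling, M. Matsui, T. Mikosch, G. Samorodnitsky and L. Tafakori. Distance covariance for discretized stochastic processes. {\em Bernoulli} 26 (2020), 2758--2789.
\bibitem{dh} H. Dette and F. Han. Efficient estimation of measures of functional dependence. arXiv:2610.25421 (2026).
\bibitem{edelmann} D. Edelmann. Approximating the null distribution of generalized distance covariance. arXiv:2608.23793 (2026).
\bibitem{hm} P. Hall and M.A. Martin. On bootstrap resampling and iteration. {\em Biometrika} 75 (1988), 661--671.
\bibitem{linnik} Yu.V. Linnik. {\em Statistical Problems with Nuisance Parameters.} American Mathematical Society, Providence, 1968.
\bibitem{mmrt} M. Matsui, T. Mikosch, R. Roozegar and L. Tafakori. Distance covariance for random fields. {\em Stochastic Process. Appl.} 150 (2022), 280--322.
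\bibitem{mms} M. Matsui, T. Mikosch and G. Samorodnitsky. Distance covariance for stochastic processes. {\em Probab. Math. Statist.} 37 (2017), 355--372. arXiv:1703.10283.
\bibitem{menzel} K. Menzel. Bootstrap with cluster-dependence in two or more dimensions. {\em Econometrica} 89 (2021), 2143--2188.
\bibitem{np} \c S. Nacu and Y. Peres. Fast simulation of new coins from old. {\em Ann. Appl. Probab.} 15 (2005), 93--115.
\bibitem{par} T. Peel, S. Anthoine and L. Ralaivola. Empirical Bernstein inequalities for $U$-statistics. {\em Adv. Neural Inf. Process. Syst.} 23 (2010).
\bibitem{rw} J.P. Romano and M. Wolf. Finite sample nonparametric inference and large sample efficiency. {\em Ann. Statist.} 28 (2000), 756--778.
\bibitem{sw} S.M. Schennach and D. Wilhelm. A simple parametric model selection test. {\em J. Amer. Statist. Assoc.} 112 (2017), 1663--1674.
\bibitem{stefanski} L.A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. {\em Comm. Statist. Theory Methods} 18 (1989), 4335--4358.
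\bibitem{stevens} W.L. Stevens. Fiducial limits of the parameter of a discontinuous distribution. {\em Biometrika} 37 (1950), 117--129.
\bibitem{srb} G.J. Sz\'ekely, M.L. Rizzo and N.K. Bakirov. Measuring and testing dependence by correlation of distances. {\em Ann. Statist.} 35 (2007), 2769--2794.
\bibitem{wijsman} R.A. Wijsman. Incomplete sufficient statistics and similar tests. {\em Ann. Math. Statist.} 29 (1958), 1028--1045.
\end{thebibliography}
\end{document}
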